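\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\ATT}{\mathrm{ATT}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Identification of Causal Effects When Every\\ Treatment Value Is a Bunching Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

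\begin{document}
\maketitle

\begin{abstract}
The causal effect of an endogenous discrete treatment can be identified from the joint distribution of the treatment and the outcome alone, with no instrument, covariate, running variable or parametric assumption. We prove this in selection models where treatment changes abruptly as latent indices cross a threshold, mean potential outcomes are smooth and monotonic in those indices, and the remaining outcome variation is independent of selection, with an unknown distribution that is common across treatments or symmetric. The effect for individuals at the threshold is the high-frequency limit of a difference in complex-weighted means. The same formula covers the generalized Roy model, fuzzy cutoffs and kinks in an unobserved score, and unordered choice with multidimensional heterogeneity. If selection is perfectly smooth, every value of the effect fits the data. For an ordered treatment we identify the effect at every margin, and hence the whole dose-response function when there is no selection on gains. For a binary treatment we give an explicit estimator and matching minimax lower bounds.
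\end{abstract}

\section{Introduction}

This paper shows that the logic of a bunching design identifies causal effects when the treatment is discrete, and even when it is binary. The treatment is endogenous, and the researcher observes nothing but the treatment and the outcome.

Our starting point is \citet{ccgn}, henceforth CCGN. They study a treatment that has a mass point and is continuously distributed next to it. Individuals at the mass point share a dose, so their outcome is the sum of a selection term and an idiosyncratic error. CCGN learn the distribution of the error from individuals with infinitesimal doses and remove it by deconvolution. This gives the derivative of the dose-response function at the mass point. Effects of larger doses are then extrapolated by analytic continuation.

Many treatments have no infinitesimal doses. A person enrolls in college or does not, picks one of several occupations, or, as in CCGN's application, reports smoking a whole number of cigarettes a day. Every value of such a treatment is a bunching point. Each treatment group mixes many types, and no group reveals the distribution of the error.

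The main observation is that this distribution is not needed. Selection cuts the population at a margin, and the cut leaves a singularity in the distribution of the selection term in each adjacent group. The singularity sits at the mean outcome of the marginal individuals under that group's treatment, so the distance between two singularities is a causal effect. The error may smooth out both of them, but it does so in the same way, and it cancels when the groups are compared frequency by frequency. For a binary treatment $X$ and an outcome $Y$, let
\begin{equation}\label{eq:intro}
\Delta(\xi)=\Re\left\{\frac{\E[Ye^{\ii\xi Y}\mid X=1]}{\E[e^{\ii\xi Y}\mid X=1]}-\frac{\E[Ye^{\ii\xi Y}\mid X=0]}{\E[e^{\ii\xi Y}\mid X=0]}\right\},\qquad \ii=\sqrt{-1}.
\end{equation}
At $\xi=0$ this is the difference in means, which includes the selection bias. We prove that as $\xi\to\infty$ it converges to the average treatment effect among individuals at the margin. This is the parameter of a regression discontinuity design \citep{htv}, obtained without observing the running variable.

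Three conditions are required. First, outcome variation that is not explained by the latent selection variable must be independent of selection. CCGN assume this at one mass point, and we assume it at all of them. The errors must also be comparable across treatments: for instance, they may share one arbitrary distribution, or have different symmetric distributions. Second, the density of types must be smooth away from the thresholds, and mean potential outcomes must be smooth and monotonic in the type. The direction of selection need not be known, and selection on gains is allowed. Third, there must be a margin, in the sense that the probability of treatment is not a perfectly smooth function of the type. The normal selection model satisfies all three conditions. Thus its identification of the marginal effect survives the removal of both normality and linearity.

The result extends to several treatments and several margins. With unordered choice and a vector of latent indices of unknown dimension, the same formula identifies effects for individuals who are indifferent among all the options. With an ordered treatment, we identify the effect of each additional unit for the individuals who are about to take it. In the smoking example, absent selection on gains, this gives the effect of every number of cigarettes without any extrapolation.

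We also determine how well the effect of a binary treatment can be estimated. An average of the sample version of \eqref{eq:intro} over a band of frequencies attains the minimax rate in three smoothness regimes and the minimax exponent in a fourth. The rates range from logarithmic to nearly parametric. If the threshold is blurred over a width $\eta$, the resulting bias is of order at most $\eta$, however smooth the errors are.

The use of bunching in a treatment to address endogeneity begins with \citet{c15} and \citet{ccn}, and CCGN made it nonparametric. We take from CCGN the decomposition of the outcome within a mass point and the focus on the edge of the selection term. For discrete treatments, the effect at the margin is usually identified by normality \citep{h79,bm} or by instruments \citep{hv,chv,ls}. Without restrictions, one cross section does not identify even the Roy model \citep{hh}. Methods that dispense with exclusion restrictions typically rely on variation in covariates \citep{dm,ejl,l18,pwzz}. \citet{lsz} need no covariates, but their treatment is linear in independent unobservables. \citet{bg} identify an effect for a frontier type from the suprema of the outcome, and use panel data to handle noise. Regression discontinuity with a latent running variable has been studied when a noisy measurement of that variable is available \citep{dl,ps}. In particular, \citet{ps} exploit an error distribution shared by the two sides of the cutoff. Here there is no such measurement, and the only continuous variable is itself moved by the treatment.

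Several of our tools have precedents in statistics. Symmetric noise leaves the phase of a characteristic function unchanged, a fact used for deconvolution by \citet{dh} and, through odd cumulants and Laguerre expansions, for a boundary by \citet{fsv}. Cancelling a common factor between two convolutions is the basis of blind channel identification \citep{xltk}. \citet{n97} and \citet{gtz} locate a jump through noise of known distribution. To our knowledge, the identification theorems below and the minimax rates for this unknown-error problem are new.

Section \ref{sec:id} proves identification at a single margin. Section \ref{sec:models} discusses selection models and the role of each assumption. Section \ref{sec:several} treats several margins, Section \ref{sec:est} treats estimation, and Section \ref{sec:conc} concludes. The appendix holds the proofs.

\section{Identification at the margin}\label{sec:id}

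The treatment $X$ takes finitely or countably many values $x$, each with positive probability. Potential outcomes are $Y(x)$, and we observe $X$ and $Y=Y(X)$. An unobserved selection variable $X^*\in\R^K$ has density $f$. Write
\[
\pi_x(v)=\PP(X=x\mid X^*=v),\qquad \mu_x(v)=\E[Y(x)\mid X^*=v],\qquad \epsilon(x)=Y(x)-\mu_x(X^*).
\]
The dimension $K$, the functions $f,\pi_x,\mu_x$, and the distributions of the errors $\epsilon(x)$ are all unknown. If covariates are available, everything can be read conditionally on them.

We write $\F g(\xi)=\int e^{\ii\xi v}g(v)\,dv$, and likewise for measures. A function is \emph{rapidly decreasing} on a closed orthant, on a closed interval or on $\R^K$ if it is $C^\infty$ up to the boundary and it and all its derivatives decay faster than any power. A function $\mu$ on $\R^K$ is \emph{regular} if it is $C^\infty$, each derivative of order at least one is bounded, and each $|\partial_j\mu|$ is bounded away from zero. A regular function is monotonic in each coordinate, in a direction that may differ across coordinates.

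\subsection{Parameters of interest and the identification problem}

We place the margin at $X^*=0$. The parameter of interest is the marginal treatment effect
\[
\MTE(x,x')=\E[Y(x)-Y(x')\mid X^*=0]=\mu_x(0)-\mu_{x'}(0).
\]
When $X=\one\{X^*>0\}$ indicates smoking and $Y$ is birth weight, $\MTE(1,0)$ is the effect of smoking for mothers who are indifferent about it. These are the mothers whom a small policy change would move. We say that there is \emph{no selection on gains} if $\mu_x-\mu_{x'}$ is constant. In that case $\MTE(x,x')$ is also the average treatment effect.

The difficulty is that group $x$ consists almost entirely of individuals who are not marginal. Their outcome is $\mu_x(0)+S_x+\epsilon(x)$, where
\[
S_x=\mu_x(X^*)-\mu_x(0)
\]
is the selection term. Neither $S_x$ nor $\epsilon(x)$ has a known distribution.

\subsection{Identification of the marginal treatment effect}

Let $\phi_x$ be the characteristic function of $\epsilon(x)$.

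\begin{assumption}[Idiosyncratic variation]\label{as:err}
For all $x$ and $x'$:
\begin{enumerate}[(i)]
\item $\E|Y(x)|<\infty$, and $\epsilon(x)$ is independent of $(X^*,X)$.
\item $\phi_x(\xi)\neq0$ for almost every $\xi$.
\item $\phi_x(\xi)\overline{\phi_{x'}(\xi)}$ is real for every $\xi$.
\end{enumerate}
\end{assumption}

Part (i) says that $X^*$ accounts for all confounding and acts on each potential outcome through its location. It is the counterpart of Assumption 4(iii) in CCGN. Part (ii) holds, for example, if $\E e^{c|\epsilon(x)|}<\infty$ for some $c>0$. Part (iii) holds if the errors have the same distribution, however skewed. It also holds if each error is symmetric, or if each is the sum of a component with a common distribution and an independent symmetric component. The dependence between $\epsilon(x)$ and $\epsilon(x')$ is unrestricted.

\begin{assumption}[Smoothness]\label{as:smooth}
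For each $x$, either $\mu_x$ is constant, or the following hold after an invertible linear change of coordinates in $\R^K$, which may depend on $x$:
\begin{enumerate}[(i)]
\item $\mu_x$ is regular.
\item On each of the $2^K$ open orthants, $f\pi_x$ agrees with a function that is rapidly decreasing on the closure of that orthant.
\end{enumerate}
\end{assumption}

The treatment probabilities may therefore change abruptly when a latent index crosses zero. The case of constant $\mu_x$ allows for exogeneity. Infinite differentiability makes a sharp converse possible. Section \ref{sec:est} shows that, for a jump in the binary model, two derivatives and a finite mean are enough.

\begin{assumption}[Existence of a margin]\label{as:margin}
For each $x$, the distribution of $S_x$ given $X=x$ does not have a density that is $C^\infty$ on $\R$.
\end{assumption}

This assumption concerns the selection term. The observed outcome may have an analytic density. The following conditions on the selection rule imply it. For $\sigma\in\{-1,1\}^K$, let $0^\sigma$ denote a limit at the origin from the orthant with signs $\sigma$, in the coordinates of Assumption \ref{as:smooth}.

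\begin{proposition}\label{prop:prim}
Under Assumption \ref{as:smooth}, Assumption \ref{as:margin} holds for $x$ in each of these cases:
\begin{enumerate}[(a)]
\item $\mu_x$ is constant.
\item $\sum_{\sigma}\sigma_1\cdots\sigma_K\,(f\pi_x)(0^\sigma)\neq0$.
\item $K=1$, and $f\pi_x$ or one of its derivatives jumps at zero.
\end{enumerate}
\end{proposition}

Define the observable functions
\[
\psi_x(\xi)=\E[e^{\ii\xi Y}\one\{X=x\}],\qquad
M_x(\xi)=\Re\frac{\E[Ye^{\ii\xi Y}\mid X=x]}{\E[e^{\ii\xi Y}\mid X=x]}=\Im\frac{\psi_x'(\xi)}{\psi_x(\xi)}.
\]
Our main result follows.

\begin{theorem}\label{thm:main}
If Assumptions \ref{as:err}--\ref{as:margin} hold, then $\psi_x(\xi)\psi_{x'}(\xi)\ne0$ for almost every large $\xi$. As $\xi\to\infty$ along such values,
\begin{equation}\label{eq:main}
M_x(\xi)-M_{x'}(\xi)=\MTE(x,x')+O(\xi^{-2}).
\end{equation}
In particular, $\MTE(x,x')$ is identified from the distribution of $(Y,X)$.
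\end{theorem}

To see the mechanism, note that independence gives
\begin{equation}\label{eq:factor}
\psi_x(\xi)=e^{\ii\xi\mu_x(0)}\,\phi_x(\xi)\,G_x(\xi),\qquad G_x(\xi)=\E[e^{\ii\xi S_x}\one\{X=x\}].
\end{equation}
The quantity $M_x$ is the speed at which $\psi_x$ turns about the origin of the complex plane, so it is the sum of the speeds of the three factors. The first factor turns at speed $\mu_x(0)$. The second turns at the same speed in every group. In the third, the contributions of neighboring types cancel at high frequencies, except at the margin. Since $S_x=0$ there, the third factor eventually stops turning.

For example, let $X^*$ be standard Laplace, $X=\one\{X^*>0\}$, and $Y(x)=\tau x+X^*+\epsilon$. For every error distribution satisfying Assumption \ref{as:err},
\[
\Delta(\xi)=M_1(\xi)-M_0(\xi)=\tau+\frac{2}{1+\xi^2}.
\]
The difference in means has a bias of $2$, which disappears as the frequency rises.

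Theorem \ref{thm:main} requires only a singularity of some finite order, which the researcher need not know. Without one, the data say nothing about the effect.

\begin{theorem}\label{thm:converse}
Let $X$ be binary. Suppose that Assumptions \ref{as:err} and \ref{as:smooth} hold and that Assumption \ref{as:margin} fails for both treatment values. For every $t\in\R$, there is a model satisfying Assumptions \ref{as:err} and \ref{as:smooth} with the same distribution of $(Y,X)$ and with $\MTE(1,0)=t$.
\end{theorem}

\section{The selection variable $X^*$}\label{sec:models}

\subsection{Selection models covered by the result}

The researcher does not need to know which of the following models generated the data, since \eqref{eq:main} is the same in all of them.

\begin{example}[Generalized Roy model]
Let $X^*$ be the net benefit of treatment and $X=\one\{X^*>0\}$. If $f$ is rapidly decreasing, $f(0)>0$, and each $\mu_x$ is regular or constant, then Assumptions \ref{as:smooth} and \ref{as:margin} hold. The two functions $\mu_x$ may have different shapes and opposite slopes. If $(Y(0),Y(1),X^*)$ is jointly normal, then each $\mu_x$ is affine and each error is normal and independent of $X^*$. All three assumptions then hold for every covariance matrix with $\operatorname{Var}(X^*)>0$.
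\end{example}

\begin{example}[A cutoff in an unrecorded score]
A physician or caseworker sees a score $X^*$ that is missing from the data, and the probability of treatment has a jump or a kink at a guideline value. If the density of the score is smooth and positive there, Proposition \ref{prop:prim}(c) applies. The size of the jump or kink does not enter \eqref{eq:main}, so no first stage has to be estimated.
\end{example}

\begin{example}[Unordered choice]
Let $X$ maximize the utilities $U_0,\dots,U_K$, and let $X^*=(U_x-U_0)_{x\geq1}$ have a rapidly decreasing density with $f(0)>0$, as in multinomial probit and logit. In the coordinates $(U_x-U_{x'})_{x'\ne x}$, the function $\pi_x$ is the indicator of the positive orthant. The sum in Proposition \ref{prop:prim}(b) is then $f(0)$. If each $\mu_x$ is regular in these coordinates, as it is for almost every affine function, all pairwise effects are identified for individuals indifferent among the $K+1$ options.
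\end{example}

\begin{example}[Several hurdles]
Suppose that a binary treatment is taken only if all $K$ coordinates of $X^*$ are positive, for instance when a person must both apply and be admitted. With $f$ as in the previous example, the sums in Proposition \ref{prop:prim}(b) are $f(0)$ for the treated and $-f(0)$ for the untreated.
\end{example}

When treatment is a function of the signs of the indices, the sum in Proposition \ref{prop:prim}(b) is, up to sign, $f(0)$ times the index of the treatment defined by \citet{ls}. They isolate marginal individuals by differentiating with respect to $K$ thresholds, which requires $K$ continuous instruments. The high-frequency limit isolates the individuals at the prevailing thresholds with no instrument.

\subsection{The role of the assumptions}

The assumptions are substantive. In particular, Assumption \ref{as:margin} cannot be verified when the errors are very smooth. If the outcome densities are rapidly decreasing, one can always attribute them entirely to smooth selection, with zero errors. The next two examples show that the smoothness of $f$ and the link between the errors cannot be dropped either. In both, $X=\one\{X^*>0\}$.

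\begin{example}[Other jumps in the density of types]
Let $X^*$ be uniform on $[-1,1]$, with a common error. The model $\mu_0(v)=\mu_1(v)=v$ has effect $0$. The model $\mu_0(v)=-1-v$, $\mu_1(v)=1-v$ has effect $2$. They generate the same data.
\end{example}

\begin{example}[Unrelated errors]
Let $X^*$ be standard Laplace, $Y(0)=X^*$, and let $Z$ be an independent unit exponential. The models $Y(1)=X^*+2Z$ and $Y(1)=2X^*+Z$ generate the same data and satisfy every assumption except \ref{as:err}(iii). Their marginal effects are $2$ and $1$.
\end{example}

\begin{remark}[The continuous design]
Suppose $X=\max\{X^*,0\}$ as in CCGN, with $f$ rapidly decreasing, $f(0)>0$ and $\mu_0$ regular. Under their assumptions on the error, $e^{\ii\xi\mu_0(0)}\phi_0(\xi)=\E[e^{\ii\xi Y}\mid X=0^+]$. Lemma \ref{lem:exp} in the appendix then gives their selection slope, including its sign, as
\[
\mu_0'(0)=\lim_{\xi\to\infty}\frac{f_X(0^+)\,\E[e^{\ii\xi Y}\mid X=0^+]}{\ii\xi\,\psi_0(\xi)}.
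\]
Their Lemma 2 instead inverts the Fourier transform at the point where the density of $S_0$ among bunchers jumps. The principal value of that integral is half the one-sided limit, so it has to be doubled. For a unit exponential selection term, $(2\pi)^{-1}\int(1+\ii\xi)^{-1}d\xi$ has principal value $1/2$, while the limit of the density is $1$.
\end{remark}

\section{Identification of causal effects at several margins}\label{sec:several}

\subsection{Ordered treatments and the dose-response function}

Now let $X\in\{0,1,2,\dots\}$ count units of treatment. A typical group has two margins, one with each neighbor. We replace Assumptions \ref{as:smooth} and \ref{as:margin} by the following.

\begin{assumption}[Ordered selection]\label{as:ord}
$K=1$, and:
\begin{enumerate}[(i)]
\item $X=x$ if and only if $c_x<X^*\le c_{x+1}$, for unknown thresholds $-\infty=c_0<c_1<\cdots$. If $X$ has a largest value, its upper threshold is $+\infty$.
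\item $f$ is rapidly decreasing on $\R$ and positive at every finite threshold.
\item The $\mu_x$ are regular, and are either all increasing or all decreasing.
\item The errors $\epsilon(x)$ have the same distribution.
\end{enumerate}
\end{assumption}

Let $\MTE_x=\mu_x(c_x)-\mu_{x-1}(c_x)$. In the smoking example, this is the effect of the $x$-th cigarette for mothers who are indifferent about smoking it. Define the observable function
\[
B_x(t)=\lim_{T\to\infty}\frac1T\int_T^{2T}e^{-\ii\xi t}\,\frac{\psi_x(\xi)}{\psi_0(\xi)}\,d\xi .
\]

\begin{theorem}\label{thm:ord}
Under Assumptions \ref{as:err} and \ref{as:ord}, $B_x(t)$ exists and is real. For each $x\geq1$ it is negative at exactly one point $l_x$. For each $x$ other than a largest value it is positive at exactly one point $u_x$. Every marginal effect is identified by
\[
\MTE_x=l_x-u_{x-1}.
\]
\end{theorem}

The points $l_x$ and $u_x$ are the mean outcomes at the two margins of group $x$, measured from a common origin. Movement from $l_x$ to $u_x$ is due to selection, since the dose is fixed. Movement from $u_{x-1}$ to $l_x$ is causal, since the type is fixed. A discrete treatment thus separates the two sources of variation along its whole support.

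Let $\ATT(x)=\E[Y(x)-Y(0)\mid X=x]$.

\begin{corollary}\label{cor:att}
Under Assumptions \ref{as:err} and \ref{as:ord}, if there is no selection on gains, then for every $x\ge1$,
\[
\ATT(x)=\E[Y(x)-Y(0)]=\sum_{j=1}^x(l_j-u_{j-1}).
\]
If instead each $\mu_j-\mu_{j-1}$ is nondecreasing (nonincreasing), the sum is a lower (upper) bound for $\ATT(x)$.
\end{corollary}

The dose-response function is unrestricted, and the selection function need not be analytic.

\subsection{Selection rules with many cutoffs}

With a binary treatment and no selection on gains, the selection rule may have any finite number of jumps or kinks, at unknown places and in either direction. For example, the treated may come from both tails of the confounder.

\begin{theorem}\label{thm:many}
Consider the models with binary $X$ and $K=1$ that satisfy Assumption \ref{as:err} and the following:
\begin{enumerate}[(i)]
\item The errors have the same distribution, $\mu_0$ is regular, and $\mu_1=\mu_0+\tau$.
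\item $f$ is rapidly decreasing on $\R$.
\item The line can be cut into finitely many intervals, inside each of which $f\pi_1$ agrees with a function rapidly decreasing on the closed interval. At one or more of the cuts, $f\pi_1$ or one of its derivatives jumps.
\end{enumerate}
Within this class, the average treatment effect $\tau$ is identified.
\end{theorem}

\section{Estimation}\label{sec:est}

Let $X$ be binary, $\tau=\MTE(1,0)$ and $\Delta=M_1-M_0$. Given an i.i.d.\ sample $(Y_i,X_i)_{i=1}^n$, set
\[
\hat\psi_x(\xi)=\frac1n\sum_{i=1}^ne^{\ii\xi Y_i}\one\{X_i=x\},\qquad
\hat\Delta=\Im\left(\frac{\hat\psi_1'}{\hat\psi_1}-\frac{\hat\psi_0'}{\hat\psi_0}\right).
\]
Fix an integer $r\ge2$ and a polynomial $w$ such that
\[
w(0)=w(1)=0,\qquad\int_0^1w(t)\,dt=1,\qquad\int_0^1\frac{w(t)}{(1+t)^{j}}\,dt=0\quad(2\le j\le r-1).
\]
Such a polynomial exists because the functions $1,(1+t)^{-2},\dots,(1+t)^{1-r}$ are linearly independent. For $r=2$ one can take $w(t)=6t(1-t)$. For $1\le H\le T$, the estimator is
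\begin{equation}\label{eq:est}
\hat\tau=\int_T^{T+H}W(\xi)\hat\Delta(\xi)\,d\xi,\qquad W(\xi)=\frac1Hw\left(\frac{\xi-T}{H}\right).
\end{equation}
We set $\hat\tau=0$ if $\hat\psi_0\hat\psi_1$ vanishes somewhere on the band. The error distributions are never estimated.

In this section we keep Assumption \ref{as:err} and replace the others by quantitative conditions with a constant $L$. Let $h_x$ be the density of $S_x$ on the event $X=x$, so that $h_x$ integrates to $\PP(X=x)$ and $G_x=\F h_x$. For selection we impose one of:
\begin{itemize}
\item[$(\mathrm S_r)$] Each $h_x$ is $C^r$ on each side of zero up to the boundary, with $\sum_{j=0}^r\int|h_x^{(j)}|\le L$ and $|h_x(0^+)-h_x(0^-)|\ge1/L$.
\item[$(\mathrm S_a^*)$] $(\mathrm S_2)$ holds and $|G_0(\xi)+G_1(\xi)|\le Le^{-a\xi^2/2}$, where $a>0$. In this case we take $r=2$.
\end{itemize}
Condition $(\mathrm S_r)$ covers sharp and fuzzy cutoffs, with selection on gains. Without selection on gains, $G_0+G_1$ is the characteristic function of $S_0$ in the population, and $(\mathrm S_a^*)$ says that it decays as fast as that of a normal variable with variance $a$. For the errors we impose one of:
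\begin{itemize}
\item[$(\mathrm E_b)$] $|\phi_x(\xi)|\ge L^{-1}(1+|\xi|)^{-b}$ for $x=0,1$, where $b>1/2$.
\item[$(\mathrm E_b^*)$] $|\phi_x(\xi)|\ge L^{-1}e^{-b\xi^2/2}$ for $x=0,1$, where $b>0$.
\end{itemize}

We first bound the bias, allowing the cutoff to be only approximate.

\begin{proposition}\label{prop:bias}
Suppose that Assumption \ref{as:err} holds and that $\int|h_x-h_x^\circ|\le\eta$ for some functions $h_0^\circ,h_1^\circ$ satisfying $(\mathrm S_r)$. There is a constant $C$, depending only on $r$, $L$ and $w$, such that if $H=T\geq C$ and $\eta T\le1/C$, then
\[
\left|\int_T^{2T}W(\xi)\Delta(\xi)\,d\xi-\tau\right|\le C(T^{-r}+\eta).
\]
\end{proposition}

With $\eta=0$, this gives identification under finite smoothness. For small $\eta>0$, taking $T=1/(C\eta)$ shows that any two such models with the same observable distribution have effects within $O(\eta)$ of each other. This covers a treatment probability that rises smoothly from zero to one over an interval of length $O(\eta)$. The bound does not depend on the errors.

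For a pair of the conditions above, let $\mathcal M$ be the class of models that satisfy both, together with Assumption \ref{as:err} and $\E|Y|\le L$. The minimax risk is
\[
R_n=\inf_{\tilde\tau}\sup_{\mathcal M}\E\min\{1,|\tilde\tau-\tau|\},
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:rate}
Let $L$ be sufficiently large, depending on $r,a,b$. As $n\to\infty$, the order of $R_n$ is:
\begin{center}
\begin{tabular}{ccc}
\toprule
 & $(\mathrm E_b)$ & $(\mathrm E_b^*)$\\
\midrule
$(\mathrm S_r)$ & $n^{-r/(2r+2b-1)}$ & $(\log n)^{-r/2}$\\[4pt]
$(\mathrm S_a^*)$ & $n^{-1/2}(\log n)^{(2b-1)/4}$ & $n^{-a/(2a+2b)+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
The estimator \eqref{eq:est} attains each entry for suitable $T$ and $H$. The lower bounds remain valid if it is known that $X=\one\{X^*>0\}$ and that $Y(1)-Y(0)$ is constant.
\end{theorem}

For $b=1$, the first entry is $n^{-r/(2r+1)}$, the familiar rate for a regression discontinuity with $r$ derivatives and an observed running variable. For general $b$, it has the same form as the rate for locating a jump through known noise \citep{gtz}. The last entry applies to the normal selection model with a constant effect and correlation $\rho$ between the outcome and selection errors, $0<|\rho|<1$. There $a/(a+b)=\rho^2$, so $\hat\tau$ converges at rate $n^{-\rho^2/2+o(1)}$ without imposing normality.

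\section{Concluding remarks}\label{sec:conc}

A bunching design does not need a continuous part. If idiosyncratic variation is independent of selection and comparable across treatments, the margins between discrete treatment groups identify causal effects. For an ordered treatment, this replaces extrapolation from one point with identification at every dose.

The method rests on restrictions on unobservables, which have to be defended in each application. Proposition \ref{prop:bias} protects against a blurred cutoff, but not against a failure of Assumption \ref{as:err}. Theorem \ref{thm:rate} also shows that no estimator can be precise when the errors are as smooth as a normal and little is known about selection. We have not derived data-driven choices of the frequency band, or optimal rates for the ordered and multi-index designs.

\appendix
\section{Proofs}

\subsection{An expansion at the margin}

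The following lemma applies the classical endpoint expansion of a Fourier integral \citep{erd} one coordinate at a time.

\begin{lemma}\label{lem:exp}
Let $\mu$ be regular with $\mu(0)=0$. Let the real function $g$ agree on each open orthant with a function rapidly decreasing on its closure. Set $G(\xi)=\int e^{\ii\xi\mu(v)}g(v)\,dv$.
\begin{enumerate}[(a)]
\item There are real numbers $\gamma_K,\gamma_{K+1},\dots$ such that, for every $N>K$, as $|\xi|\to\infty$,
\[
G(\xi)=\sum_{j=K}^{N-1}\gamma_j\left(\frac\ii\xi\right)^j+O(|\xi|^{-N}),\qquad
\gamma_K=\frac{\sum_\sigma\sigma_1\cdots\sigma_K\,g(0^\sigma)}{\prod_{j=1}^K\partial_j\mu(0)}.
\]
\item The expansion can be differentiated term by term any number of times.
\item If all $\gamma_j$ vanish, then $G=\F h$ with $h$ rapidly decreasing on $\R$. Otherwise, $G$ is not the Fourier transform of an integrable $C^\infty$ function.
\end{enumerate}
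\end{lemma}

\begin{proof}
(a) Consider the positive orthant. For $1\le k\le K$ and $p$ rapidly decreasing on $[0,\infty)^k$, let
\[
I_k[p]=\int_{[0,\infty)^k}e^{\ii\xi\mu(v_1,\dots,v_k,0,\dots,0)}\,p(v)\,dv,
\]
and let $I_0[p]=p$ for a number $p$. Integration by parts in $v_k$ gives
\begin{equation}\label{eq:ibp}
I_k[p]=\frac\ii\xi\left\{I_{k-1}\left[\frac{p}{\partial_k\mu}\Big|_{v_k=0}\right]+I_k\left[\partial_k\frac{p}{\partial_k\mu}\right]\right\}.
\end{equation}
Since $\mu$ is regular, the new arguments are real and rapidly decreasing. Start from $I_K[g]$ and apply \eqref{eq:ibp} in $N$ rounds, each time to all terms with $k\ge1$. Terms that still have $k\ge1$ are $O(|\xi|^{-N})$. A term that reaches $k=0$ in round $j$ is a real multiple of $(\ii/\xi)^j$, and necessarily $j\ge K$. Exactly one term does so in round $K$, with coefficient $g(0^{(1,\dots,1)})/\prod_j\partial_j\mu(0)$. For another orthant, substitute $v_j\mapsto\sigma_jv_j$, which multiplies $\partial_j\mu(0)$ by $\sigma_j$. Summing over orthants proves (a).

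(b) We have $G'(\xi)=\ii\int e^{\ii\xi\mu}\mu g$, and $\mu g$ satisfies the hypotheses on $g$. By (a), $G'$ has an expansion in powers of $1/\xi$. It has no $1/\xi$ term, because $\mu(0)=0$. Integrate it from $\xi$ to $\infty$ and use $G(\infty)=0$. Uniqueness of asymptotic expansions shows that it is the termwise derivative of the expansion of $G$. Repeat with $\mu g,\mu^2g,\dots$ in place of $g$.

(c) If all $\gamma_j$ vanish, then $G$ is rapidly decreasing by (b), and so is its inverse Fourier transform. Otherwise let $\gamma_N$ be the first nonzero coefficient. The function $e_N(v)=\one\{v>0\}v^{N-1}e^{-v}/(N-1)!$ has transform $(1-\ii\xi)^{-N}$. Hence $G-\gamma_N\F e_N$ is bounded and $O(|\xi|^{-N-1})$. If $G=\F h$, Fourier inversion shows that $h-\gamma_Ne_N$ agrees almost everywhere with a $C^{N-1}$ function. Since $e_N^{(N-1)}$ jumps at zero, $h$ cannot be $C^\infty$.
\end{proof}

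When $\mu_x$ is not constant, we apply the lemma in the coordinates of Assumption \ref{as:smooth}, with $\mu=\mu_x-\mu_x(0)$ and $g=f\pi_x$. Then $G=G_x$.

\subsection{Proof of Proposition \ref{prop:prim}}

In case (a), $S_x=0$ has no density. Suppose from now on that $\mu_x$ is not constant. In case (b), $\gamma_K\ne0$ and Lemma \ref{lem:exp}(c) applies. In case (c), $\mu_x$ is a $C^\infty$ diffeomorphism of $\R$. The density $h_x$ of $S_x$ on $\{X=x\}$ satisfies $(f\pi_x)(v)=h_x(\mu_x(v)-\mu_x(0))|\mu_x'(v)|$ almost everywhere. If $h_x$ were $C^\infty$, neither $f\pi_x$ nor any of its derivatives could jump. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $\mu_x$ is constant, then $G_x=\PP(X=x)$ and $G_x'=0$. Otherwise, Assumption \ref{as:margin} and Lemma \ref{lem:exp}(c) show that the expansion of $G_x$ has a first nonzero coefficient $\gamma_N$. By Lemma \ref{lem:exp}(a) and (b),
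\[
G_x(\xi)=\gamma_N\left(\frac\ii\xi\right)^N\{1+O(\xi^{-1})\},\qquad
G_x'(\xi)=-\frac N\xi\,\gamma_N\left(\frac\ii\xi\right)^N\{1+O(\xi^{-1})\}.
\]
In both cases $G_x(\xi)\neq0$ for large $\xi$ and $\Im(G_x'/G_x)=O(\xi^{-2})$. The first claim follows from \eqref{eq:factor} and Assumption \ref{as:err}(ii).

All factors in \eqref{eq:factor} are continuously differentiable, since first moments are finite. Wherever $\psi_x\ne0$,
\[
M_x=\mu_x(0)+\Im\frac{\phi_x'}{\phi_x}+\Im\frac{G_x'}{G_x}.
\]
The function $\phi_x\overline{\phi_{x'}}$ is real, so its logarithmic derivative is real wherever it is nonzero. This says that $\Im(\phi_x'/\phi_x)=\Im(\phi_{x'}'/\phi_{x'})$. Therefore, under Assumption \ref{as:err} alone and wherever $\psi_x\psi_{x'}\neq0$,
\begin{equation}\label{eq:exact}
M_x-M_{x'}=\MTE(x,x')+\Im\frac{G_x'}{G_x}-\Im\frac{G_{x'}'}{G_{x'}}.
\end{equation}
The last two terms are $O(\xi^{-2})$. \qed

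\subsection{Proof of Theorem \ref{thm:converse}}

Neither $\mu_x$ is constant, and Lemma \ref{lem:exp}(c) gives $G_x=\F h_x$ with $h_x\geq0$ rapidly decreasing on $\R$. Let $(\tilde X^*,\tilde X)$ take values in $\R\times\{0,1\}$, with joint density $h_x(v+tx-\mu_x(0))$ at $(v,x)$. Set $\tilde Y(x)=\tilde X^*+tx+\tilde\epsilon(x)$, where the errors are independent of $(\tilde X^*,\tilde X)$ and have the original distributions. Assumptions \ref{as:err} and \ref{as:smooth} hold, and the effect is $t$. On $\{\tilde X=x\}$, the variable $\tilde X^*+tx$ has density $h_x(\cdot-\mu_x(0))$. This is also the density of $\mu_x(X^*)$ on $\{X=x\}$, so the observable distributions agree. \qed

\subsection{Proof of Theorem \ref{thm:ord}}

Let $\phi$ be the common characteristic function of the errors. Put $\alpha_x=f(c_x)/\mu_x'(c_x)$ and $\beta_x=f(c_{x+1})/\mu_x'(c_{x+1})$. Terms corresponding to infinite thresholds are omitted throughout. Two integrations by parts give
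\[
\psi_x(\xi)=\phi(\xi)\int_{c_x}^{c_{x+1}}e^{\ii\xi\mu_x(v)}f(v)\,dv
=\frac{\phi(\xi)}{\ii\xi}\left\{\beta_xe^{\ii\xi\mu_x(c_{x+1})}-\alpha_xe^{\ii\xi\mu_x(c_x)}+O(\xi^{-1})\right\}.
\]
For $x=0$ only the first exponential appears, and $\beta_0\neq0$. Define $u_x=\mu_x(c_{x+1})-\mu_0(c_1)$ and $l_x=\mu_x(c_x)-\mu_0(c_1)$. For almost every large $\xi$,
\[
\frac{\psi_x(\xi)}{\psi_0(\xi)}=\frac{\beta_x}{\beta_0}e^{\ii\xi u_x}-\frac{\alpha_x}{\beta_0}e^{\ii\xi l_x}+O(\xi^{-1}).
\]
Since $T^{-1}\int_T^{2T}e^{\ii\xi s}d\xi\to\one\{s=0\}$,
\[
B_x(t)=\frac{\beta_x}{\beta_0}\one\{t=u_x\}-\frac{\alpha_x}{\beta_0}\one\{t=l_x\}.
\]
Both ratios are positive by Assumption \ref{as:ord}(ii) and (iii), and $u_x\ne l_x$ by strict monotonicity. So $u_x$ and $l_x$ are the points described in the theorem. Finally, $l_x-u_{x-1}=\mu_x(c_x)-\mu_{x-1}(c_x)$. \qed

\subsection{Proof of Corollary \ref{cor:att}}

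By Assumption \ref{as:err}(i), $\ATT(x)=\sum_{j=1}^x\E[(\mu_j-\mu_{j-1})(X^*)\mid X=x]$. The same identity without conditioning gives $\E[Y(x)-Y(0)]$. If $\mu_j-\mu_{j-1}$ is constant, it equals $\MTE_j$. The bounds follow because $X^*>c_x\ge c_j$ on $\{X=x\}$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Let $F(\xi)=\E e^{\ii\xi\mu_0(X^*)}$. Repeated integration by parts shows that $F$ decays faster than any power. Let $h$ be the density of $\mu_0(X^*)$ on $\{X=1\}$, and let $A=\F h$. The inverse of $\mu_0$ is regular, so $h$ inherits property (iii). Let $N-1\geq0$ be the lowest order at which a derivative of $h$ jumps. Integration by parts on each interval gives
\[
A(\xi)=(\ii/\xi)^N\{P(\xi)+O(\xi^{-1})\},\qquad P(\xi)=\sum_jJ_je^{\ii\xi y_j},
\]
where $J_j\neq0$ are the finitely many jumps of $h^{(N-1)}$, at distinct points $y_j$. In particular $P\not\equiv0$. The observables are $\psi_1=\phi e^{\ii\xi\tau}A$ and $\psi_0=\phi\,(F-A)$.

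Take a second model in the class with the same observables, marked by tildes. Write $\psi_1\psi_0$ in two ways and cancel $\phi\tilde\phi$, which is nonzero almost everywhere. By continuity, for every $\xi$,
\[
e^{\ii\xi\tau}A\,(\tilde F-\tilde A)=e^{\ii\xi\tilde\tau}\tilde A\,(F-A).
\]
Multiplying by $\xi^{N+\tilde N}$ shows that $(e^{\ii\xi\tau}-e^{\ii\xi\tilde\tau})P\tilde P\to0$ as $\xi\to\infty$. This product is a finite linear combination of exponentials $e^{\ii\xi s}$. Averaging it against each $e^{-\ii\xi s}$ over $[T,2T]$ shows that all its coefficients vanish. The three factors are entire and $P,\tilde P\not\equiv0$, so $\tau=\tilde\tau$. \qed

\subsection{Proof of Proposition \ref{prop:bias}}

Fix $x$, and let $J_j$ be the jump at zero of the $j$-th derivative of $h_x^\circ$. Then $|J_0|\ge1/L$, and $|J_j|\le L$ for $j<r$. Integrating by parts $r$ times on each half-line and using $|G_x-\F h_x^\circ|\le\eta$, we get, for $\xi\geq1$,
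\begin{equation}\label{eq:rho}
G_x(\xi)=\frac{\ii J_0}{\xi}\{1+\rho_x(\xi)\},\qquad
\rho_x(\xi)=\sum_{j=1}^{r-2}\frac{J_j}{J_0}\left(\frac\ii\xi\right)^j+O(\xi^{1-r}+\eta\xi).
\end{equation}
The constants depend only on $r$ and $L$. For $C$ large, $|\rho_x|\le1/2$ on $[T,2T]$. A Taylor expansion of the principal logarithm gives, on that interval,
\[
\Im\log(1+\rho_x)=\sum_{j=1}^{r-2}\theta_{xj}\,\xi^{-j}+O(T^{1-r}+\eta T)
\]
for some real $\theta_{xj}$. By \eqref{eq:exact}, which holds almost everywhere on the interval, and an integration by parts,
\[
\int W\Delta-\tau=-\int W'\,\Im\{\log(1+\rho_1)-\log(1+\rho_0)\}.
\]
For $1\le j\le r-2$, the choice of $w$ gives $\int W'\xi^{-j}=j\int W\xi^{-j-1}=0$. Since $\int|W'|=O(1/T)$, the remainder contributes $O(T^{-r}+\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:rate}: upper bounds}

Constants $c,C>0$ are uniform over $\mathcal M$ and may change from line to line.

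\emph{Bias.} Under $(\mathrm S_r)$ and with $H=T$, Proposition \ref{prop:bias} bounds $|\int W\Delta-\tau|$ by $CT^{-r}$. Under either selection condition, \eqref{eq:rho} with $\eta=0$ gives $|G_x(\xi)|\ge c/\xi$ for large $\xi$. Under $(\mathrm S_a^*)$, write $G_1/G_0=-(1-\varrho)$, where $\varrho=(G_0+G_1)/G_0=O(\xi e^{-a\xi^2/2})$. By \eqref{eq:exact},
\[
\left|\int W\Delta-\tau\right|=\left|\int W'\,\Im\log(1-\varrho)\right|\le C\,\frac TH\,e^{-aT^2/2}.
\]

\emph{Sampling error.} Let $m$ be the minimum of $|\psi_0|$ and $|\psi_1|$ on $[T,T+H]$. Then $m\ge cT^{-b-1}$ under $(\mathrm E_b)$, and $m\ge cT^{-1}e^{-b(T+H)^2/2}$ under $(\mathrm E_b^*)$. Let $z_x=(\hat\psi_x-\psi_x)/\psi_x$, and let $\Omega$ be the event that $|z_0|,|z_1|\le1/2$ on the band.

By Markov's inequality, $n^{-1}\sum_i|Y_i|\le Ln$ with probability at least $1-1/n$. In that case $\hat\psi_x-\psi_x$ is $2Ln$-Lipschitz. Take a grid with spacing at most $m/(8Ln)$. At each grid point, Hoeffding's inequality for the real and imaginary parts gives $\PP(|\hat\psi_x-\psi_x|>m/4)\le4e^{-nm^2/64}$. Hence
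\begin{equation}\label{eq:bad}
\PP(\Omega^c)\le\frac1n+\frac{CnH}{m}\,e^{-nm^2/64}.
\end{equation}
On $\Omega$,
\[
\hat\tau-\int W\Delta=-\Im\int W'\{\log(1+z_1)-\log(1+z_0)\},\qquad|\log(1+z_x)-z_x|\le|z_x|^2.
\]
Since $\E|z_x|^2\le1/(nm^2)$, the quadratic terms have expectation at most $C/(nHm^2)$. The linear term $\int W'z_x$ is a centered sample mean of $\Lambda(Y)\one\{X=x\}$, where $\Lambda(y)=\int W'(\xi)e^{\ii\xi y}/\psi_x(\xi)\,d\xi$. The density of $Y$ on $\{X=x\}$ is at most $\sup h_x\le L$. By Plancherel's theorem, the variance of the linear term is at most
\[
\frac Ln\int|\Lambda|^2\le\frac{2\pi L}{nm^2}\int|W'|^2\le\frac{C}{nH^3m^2}.
\]
Therefore
\begin{equation}\label{eq:var}
\E\left[\left|\hat\tau-\int W\Delta\right|\one_\Omega\right]\le C\left\{(nH^3m^2)^{-1/2}+(nHm^2)^{-1}\right\}.
\end{equation}

\emph{Choice of the band.} In each case below, $H\le n$ and $nm^2$ grows at least as a positive power of $n$, so \eqref{eq:bad} is $O(1/n)$.
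\begin{itemize}
\item $(\mathrm S_r),(\mathrm E_b)$: take $H=T=n^{1/(2r+2b-1)}$. Then $nm^2\ge cT^{2r-3}$, and \eqref{eq:var} is $O(T^{-r}+T^{2-2r})=O(T^{-r})$, the order of the bias.
\item $(\mathrm S_r),(\mathrm E_b^*)$: take $H=T$ with $T^2=\log n/(8b)$. Then $nm^2\ge cn^{1/2}/T^2$, and the bias bound $CT^{-r}$ dominates.
\item $(\mathrm S_a^*),(\mathrm E_b)$: take $H=T$ with $T^2=\log n/a$. The bias is $O(n^{-1/2})$, and \eqref{eq:var} is $O(n^{-1/2}T^{b-1/2})$.
\item $(\mathrm S_a^*),(\mathrm E_b^*)$: take $H=1$ and $T^2=\log n/(a+b)$. Then $nm^2\ge n^{a/(a+b)-o(1)}$. Both the bias and \eqref{eq:var} are at most $n^{-a/(2a+2b)+o(1)}$. \qed
\end{itemize}

\subsection{Proof of Theorem \ref{thm:rate}: lower bounds}

We construct two models whose effects differ by $\delta$, but whose functions $\psi_x$ agree at all frequencies up to $T$. Both have $X=\one\{X^*>0\}$ and $Y(x)=\tau x+X^*+e$, with $e$ independent of $X^*$. The mean of $e$ is absorbed in $\mu_0$ and $\mu_1$, which changes neither $\tau$, $h_x$ nor $|\phi_x|$. For a function $g$, let $g_+$ and $g_-$ be its restrictions to the positive and negative half-lines, extended by zero. Thus $h_1=f_+$ and $h_0=f_-$.

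Let $\omega(v)=(1+|v|)^{-4}$ and $\omega_T(v)=T\omega(Tv)$. Uniformly in $T\ge1$,
\begin{equation}\label{eq:omega}
\omega_T\le T\omega,\qquad\omega_T*\omega\le C\omega.
\end{equation}
The second bound is immediate for $|v|\le1$. For $|v|>1$, split $\int\omega_T(t)\omega(v-t)\,dt$ at $|t|=|v|/2$. On the inner part $\omega(v-t)\le C\omega(v)$, and on the outer part $\omega_T(t)\le C\omega(v)$.

\emph{Step 1: the first model.} Let $q(v)=(2/\pi)(1+v^2)^{-2}$. Let $f$ be the convolution of $q$ with $N(0,a)$, taking $a=1$ under $(\mathrm S_r)$. Then $f\ge c\omega$, $|f^{(j)}|\le C\omega$ for $j\le r$, and $|\F f(\xi)|\le e^{-a\xi^2/2}$. Let $\lambda$ be the mixture that gives weight $3/4$ to a point mass at zero and weight $1/4$ to the density $q$. Then $|\F\lambda|\ge1/2$. Under $(\mathrm E_b)$, let $Q$ be the symmetrized gamma distribution with $\F Q(\xi)=(1+\xi^2)^{-b/2}$. Under $(\mathrm E_b^*)$, let $Q=N(0,b)$. The first model has $\tau=0$, $X^*\sim f$ and $e\sim Q*\lambda$. It belongs to $\mathcal M$ for large $L$.

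\emph{Step 2: the second model.} Fix $\kappa\in(1,2]$. Let $\chi:\R\to[0,1]$ be even and $C^\infty$, equal to one on $[-1,1]$ and zero outside $[-\kappa,\kappa]$. Let $k_1$ be the real, odd, rapidly decreasing function with $\F k_1(\xi)=-\ii\xi\chi(\xi)$. Take $T\ge1$ and $\delta>0$ with
\begin{equation}\label{eq:small}
\delta T^r\le\varepsilon_0,
\end{equation}
where $\varepsilon_0$ is a small constant that may depend on $\chi$. Set $k(v)=\delta T^2k_1(Tv)$, so that $\F k(\xi)=-\ii\delta\xi\chi(\xi/T)$. Let $\zeta=\int k_+=-\int k_-$. Both $|\zeta|$ and $\sup|\F k_\pm|$ are at most $C\delta T$. As in a Wiener--Hopf factorization, we assign the two halves of $k$ to the two groups:
\begin{equation}\label{eq:alt}
\F\tilde f_+=\F f_+\,e^{\F k_+-\zeta},\qquad
\F\tilde f_-=\F f_-\,e^{-\F k_--\zeta},\qquad
\F\tilde\lambda=\F\lambda\,e^{\F k_-+\zeta}.
\end{equation}
The second model has $\tau=\delta$, $X^*\sim\tilde f=\tilde f_++\tilde f_-$, and $e\sim Q*\tilde\lambda$.

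\emph{Step 3: the second model belongs to $\mathcal M$.} The exponents in \eqref{eq:alt} vanish at $\xi=0$, so total masses are preserved. For $C^r$ functions on $[0,\infty)$ and $j\le r$,
\begin{equation}\label{eq:leib}
(g_1*g_2)^{(j)}=g_1^{(j)}*g_2+\sum_{l=0}^{j-1}g_1^{(j-1-l)}(0)\,g_2^{(l)}.
\end{equation}
By \eqref{eq:omega} with $T=1$, the norm $\|g\|=\max_{j\le r}\sup_{v\geq0}|g^{(j)}(v)|/\omega(v)$ therefore satisfies $\|g_1*g_2\|\le C\|g_1\|\|g_2\|$.

Write $e^{\F k_+}=1+\F u$, where $u=\sum_{s\ge1}k_+^{*s}/s!$ is supported on $[0,\infty)$. The map $g\mapsto Tg(T\cdot)$ preserves convolutions. Thus $u(v)=Tu_1(Tv)$, where $u_1=\sum_{s\geq1}(\delta T)^s(k_1)_+^{*s}/s!$ has $\|u_1\|\le C\delta T$. Consequently
\begin{equation}\label{eq:u}
|u^{(l)}|\le C\delta T^{l+1}\omega_T\qquad(0\le l\le r).
\end{equation}
The same argument applies to $e^{\pm\F k_-}$ on the negative half-line.

Now $\tilde f_+=e^{-\zeta}(f_++f_+*u)$ is supported on $[0,\infty)$, and $|f_+*u|\le C\delta T\omega$ by \eqref{eq:omega}. For small $\varepsilon_0$, it follows that $\tilde f_+\ge0$ and $\tilde f_+(0^+)=e^{-\zeta}f(0)\ge f(0)/2$. By \eqref{eq:leib} and \eqref{eq:u}, for $j\le r$,
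\[
\int|\tilde f_+^{(j)}|\le2\int|f^{(j)}|+C\delta T^r\le2\int|f^{(j)}|+1.
\]
The same holds for $\tilde f_-$. So $(\mathrm S_r)$ holds, with an $L$ that does not depend on $\chi$.

Next, $\tilde\lambda=e^\zeta(\lambda+\lambda*\bar u)$, where $e^{\F k_-}=1+\F\bar u$. By \eqref{eq:omega} and \eqref{eq:u},
\[
|\lambda*\bar u|\le|\bar u|+q*|\bar u|\le C\delta T^2\omega\le q/4,
\]
where the last step uses \eqref{eq:small} and $r\ge2$. So $\tilde\lambda$ is a probability measure. Also $|\F\tilde\lambda|\ge1/4$ for small $\varepsilon_0$, which gives the condition on the errors. Since $\tilde f\le4f$ and $\tilde\lambda\le4\lambda$, we have $\E|Y|\le L$ for large $L$.

Finally, $\F\tilde f=e^{-\F k_--\zeta}\{\F f+\F f_+\,(e^{\F k}-1)\}$. Here $\F k$ is purely imaginary, and $|\xi\F f_+(\xi)|\le C_f$ for a constant depending only on $f$. Thus
\[
|\F\tilde f(\xi)|\le2e^{-a\xi^2/2}+2C_f\,\delta\,\one\{|\xi|\le\kappa T\}.
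\]
So $(\mathrm S_a^*)$ holds as well, provided that
\begin{equation}\label{eq:small2}
\delta\le e^{-a\kappa^2T^2/2}.
\end{equation}

\emph{Step 4: distance between the models.} By \eqref{eq:alt},
\[
\tilde\psi_0=\psi_0,\qquad
D:=\tilde\psi_1-\psi_1=\F Q\cdot\F\lambda\cdot\F f_+\cdot\left(e^{\ii\delta\xi(1-\chi(\xi/T))}-1\right).
\]
The last factor vanishes for $|\xi|\le T$. For $|\xi|>T$, it and its first two derivatives are $O(\delta|\xi|)$. The function $\F\lambda$ and its first two derivatives are bounded, since $q$ has a second moment. The function $\F f_+$ and its first two derivatives are $O(1/|\xi|)$, since $v^jf_+(v)$ is integrable and of bounded variation for $j\le2$.

Let $p_1$ and $\tilde p_1$ be the densities of $Y$ on $\{X=1\}$ in the two models. Then $p_1\ge\frac14q*f_+*Q\ge c\omega$. By Plancherel's theorem, the chi-square divergence between the two distributions of $(Y,X)$ is
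\[
d=\int\frac{(\tilde p_1-p_1)^2}{p_1}\le C\int(1+y^4)(\tilde p_1-p_1)^2dy\le C\int(|D|^2+|D''|^2)
\le C\delta^2\int_{|\xi|>T}\sum_{j=0}^2|(\F Q)^{(j)}|^2 .
\]
Hence $d\le C\delta^2T^{1-2b}$ under $(\mathrm E_b)$, and $d\le C\delta^2T^3e^{-bT^2}$ under $(\mathrm E_b^*)$.

\emph{Step 5: conclusion.} If $nd\le C_0$, the Kullback--Leibler divergence between the two samples is at most $C_0$. By the two-point bound \citep[Theorem 2.2]{tsy}, every estimator then errs by at least $\delta/2$ with probability at least $e^{-C_0}/4$ under one of the models. This gives $R_n\ge c\delta$. For large $n$, the following choices satisfy $nd=O(1)$, condition \eqref{eq:small} and, under $(\mathrm S_a^*)$, condition \eqref{eq:small2}. We take $\kappa=2$ in the first three.
\begin{itemize}
\item $(\mathrm S_r),(\mathrm E_b)$: $T=n^{1/(2r+2b-1)}$ and $\delta=\varepsilon_0T^{-r}$.
\item $(\mathrm S_r),(\mathrm E_b^*)$: $T^2=2\log n/b$ and $\delta=\varepsilon_0T^{-r}$.
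\item $(\mathrm S_a^*),(\mathrm E_b)$: $T^2=\log n/(8a)$ and $\delta=n^{-1/2}T^{b-1/2}$. The right side of \eqref{eq:small2} is $n^{-1/4}$.
\item $(\mathrm S_a^*),(\mathrm E_b^*)$: $T^2=\log n/(a+b)$ and $\delta=e^{-a\kappa^2T^2/2}=n^{-\kappa^2a/(2a+2b)}$.
\end{itemize}
In the last case $\kappa\in(1,2]$ is arbitrary, so $R_n\ge n^{-a/(2a+2b)-o(1)}$. \qed

\end{document}
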